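# Characterizing the Wireless Networks in Which Constant Priority Is Throughput Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the wireless networks in which maximal scheduling with one constant priority is throughput optimal. We assume single-hop traffic and graph-based interference, let the priority depend on the exact arrival rates, and require rate stability for all bounded arrival processes obeying the strong law of large numbers. We first give the exact stability region of a constant priority. It can be much larger than the known lower bound, because the traffic of one link can synchronize other links. We then prove that constant priority is optimal if and only if the links can be removed one at a time so that each, when removed, is not an inner vertex of an induced four-vertex path and has no induced house (the complement of a five-vertex path) among its neighbors. This condition can be tested in polynomial time, and when it holds, a greedy algorithm finds the priority. We also show that all these networks satisfy the local pooling condition for Longest Queue First (LQF) scheduling, whereas on some $n$-link networks with local pooling, constant priority has efficiency ratio at most $8/(n+6)$.

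## I. Introduction

Throughput-optimal scheduling in wireless networks is expensive, since the max-weight scheduler [1] computes a maximum weight independent set in every slot. This has motivated the study of maximal schedulers [2], and in particular of greedy schedulers, which examine the links in order of priority. LQF scheduling obtains its priorities from the queue lengths. It is optimal under the local pooling condition [3], and its performance elsewhere has been analyzed in [4], [5].

Li and Negi [6] considered a simpler scheduler, whose priority is computed once from the arrival rates and never changes. They proved stability whenever the total rate of each link and its higher priority neighbors is below one. The union $\mathcal A$ of the resulting regions contains a fraction $1/\delta$ of the optimal region, where $\delta$ is a parameter of the interference graph. This equals the bound for LQF in [4]. It also gives optimality when $\delta=1$, that is, on chordal graphs, which include the acyclic graphs treated in [7].

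However, $\mathcal A$ is only a lower bound. It is shown in [7] that the bound for a given priority is tight at some boundary point, but the exact region is not determined there. This leaves a basic question: *on which networks is a constant priority throughput optimal?*

The answer goes well beyond chordal graphs. Take a complete bipartite interference graph with $m$ links on each side, all of rate $a$. This vector belongs to $\mathcal A$ only if $a<1/(m+1)$. Now give the highest priority to one right link, the next priorities to the left links, and the lowest to the remaining right links. Whenever the first link transmits, it silences the whole left side, so every other right link can transmit as well. The network is stable for all $a\le 1/2$.

In this paper we answer the question for all interference graphs, in the single-hop model of [6]. We first derive the exact stability region of a constant priority. Next we turn the above example into a priority assignment algorithm, and prove that it is throughput optimal whenever constant priority is. We then describe these graphs by an elimination ordering that can be found in polynomial time. Finally, we bound the efficiency ratio on bipartite graphs within a factor of two, and compare with LQF.

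Our stability condition is a fractional version of backtrack-free ordering [8]. It is also related to indicated coloring [9], where one player selects vertices and an opponent colors them. Chordal graphs and cographs are known to need no extra colors in that game [10]. There the order may react to the opponent, whereas ours is fixed, and we require success for all weights. Our elimination ordering strengthens the semi-perfect elimination of Jamison and Olariu [11], whose theorem we use.

We describe the model in Section II and the exact region in Section III. Section IV contains the algorithm and the main theorem. Applications are given in Section V, and conclusions in Section VI.

## II. System Model

### A. Network Model

The interference graph $G_c=(V_c,E_c)$ has the $n$ links as its vertices, and $i\sim j$ means that $i$ and $j$ conflict. A *subgraph* is always nonempty and induced. The following notions refer to the subgraph $H$ under discussion.

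Let $N_i$ be the neighbor set of $i$, and let $\bar N_i=N_i\cup\{i\}$. The *interference degree* of $i$ is the largest size of an independent set in $\bar N_i$. A neighbor of $i$ is *hidden* if it is nonadjacent to another neighbor of $i$. Denote the set of hidden neighbors by $C_i$, and put
$$K_i=\bar N_i\setminus C_i=\{j:\bar N_i\subseteq\bar N_j\}.$$
Thus $K_i$ is a clique containing $i$, and each of its links is adjacent to all of $C_i$.

Link $i$ is *simplicial* if $C_i=\emptyset$. Two distinct nonadjacent links $i,j$ are *partners* if $C_i=C_j$.

The parameter $\delta$ of [6] equals the maximum, over all subgraphs, of the minimum interference degree. We define $\delta^*\le\delta$ by taking this maximum only over subgraphs without partners.

### B. Traffic Model

Time is slotted, and packets arrive at the ends of slots and leave after one transmission. Let $A_i(t)$ count the arrivals to link $i$ in the first $t$ slots. We assume that the arrivals per slot are bounded and that $A_i(t)/t\to a_i$ with probability one. Dependence across links and slots is allowed. For a set $S$, write $a(S)=\sum_{i\in S}a_i$.

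### C. Scheduling Model

A priority $\mathbf p$ is a permutation of $(1,\dots,n)$, and $U_i=\{j:p_j<p_i\}$ is the set of links above $i$. In each slot, a backlogged link $i$ sends one packet unless a neighbor in $U_i$ does. With $D_i(t)$ denoting cumulative departures, the queue length is $Q_i(t)=Q_i(0)+A_i(t)-D_i(t)$.

The stability region $\mathcal S_{\mathbf p}$ consists of the vectors $\mathbf a$ such that, for every arrival process with rates $\mathbf a$, we have $D_i(t)/t\to a_i$ for all $i$ with probability one. Put $\mathcal S=\bigcup_{\mathbf p}\mathcal S_{\mathbf p}$. The lower bound of [6] is
$$\mathcal A=\bigcup_{\mathbf p}\{\mathbf a\succeq 0:\ a_i+a(N_i\cap U_i)<1\text{ for all }i\}.$$

We identify sets with their indicator vectors. Let $\mathcal P$ be the convex hull of the independent sets. Every stable vector lies in $\mathcal P$, and the optimal region $\mathcal A_{\max}$ is its interior [1]. Constant priority is *throughput optimal* if $\mathcal A_{\max}\subseteq\mathcal S$. Its efficiency ratio is
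$$\gamma^*=\sup\{\sigma:\sigma\mathcal A_{\max}\subseteq\mathcal S\}.$$

## III. Stability Region of a Constant Priority

The bound $\mathcal A$ allows for the neighbors of a link to transmit at disjoint times, which other traffic may prevent. To account for this, for $\mathbf a\in\mathcal P$ and $i\notin U$ define
$$\phi_i(\mathbf a,U)=\min\ \Pr(I\cap N_i=\emptyset),\tag{1}$$
where the minimum is over random independent sets $I\subseteq U$ with $\Pr(j\in I)=a_j$ for all $j\in U$. This is a linear program. By duality, on $\mathcal P$ its value is the maximum of finitely many affine functions of $(a_j)_{j\in U}$.

*Theorem 1:* For every priority $\mathbf p$,
$$\mathcal S_{\mathbf p}=\{\mathbf a\in\mathcal P:\ a_i\le\phi_i(\mathbf a,U_i)\text{ for all }i\}.$$

*Proof:* Suppose $a_i>\phi_i(\mathbf a,U_i)$. Start with empty queues, and in each slot bring one packet to each link of an independent copy of a minimizer in (1). Give the links outside $U_i$ Bernoulli arrivals. Each set arriving in $U_i$ departs in the following slot. Hence link $i$ can transmit in only a fraction $\phi_i(\mathbf a,U_i)$ of the slots, and is unstable.

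Conversely, suppose all the inequalities hold, and fix a sample path with the correct arrival rates. We use induction along the priority order, so assume $D_j(t)/t\to a_j$ for $j\in U_i$.

Suppose $Q_i(t_k)\ge\epsilon t_k$ for some $\epsilon>0$ and $t_k\to\infty$. Let $s_k$ be the last time before $t_k$ at which $Q_i$ is zero, or $0$ if there is none. Since arrivals are bounded, $t_k-s_k=\Omega(t_k)$. Consider the empirical distribution, over the slots in $(s_k,t_k]$, of the set of transmitting links of $U_i$. Along a subsequence it converges to a distribution feasible for (1).

Thus at least $(a_i-o(1))(t_k-s_k)$ of these slots contain no transmission in $N_i\cap U_i$. Link $i$ uses all of them, except possibly slot $s_k+1$. Its arrivals in the interval number $a_i(t_k-s_k)+o(t_k)$, so $Q_i(t_k)=o(t_k)$, a contradiction. ∎

In particular, $\mathcal S$ is closed. Therefore, for $\sigma>0$,
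$$\sigma\mathcal A_{\max}\subseteq\mathcal S\iff\sigma\mathcal P\subseteq\mathcal S.\tag{2}$$

Note that exact rates matter. In the example of Section I with $a>1/(m+1)$, silencing the first link allows the other right links to become unstable. A link whose source falls below its nominal rate can preserve the guarantee by making up the difference with dummy packets.

## IV. Optimal Scheduling with Constant Priority

### A. Priority Assignment

As in the Stable-Priority algorithm of [6], we assign priorities from the lowest upward. The new step is line 4.

**Algorithm 1** Partner-Priority $(G_c,\mathbf a)$

1. $H\leftarrow G_c$
2. **for** $k=n$ down to $1$ **do**
3. &emsp;**if** some link $i$ has $a(\bar N_i)\le1$ in $H$, select $i$
4. &emsp;**else if** $H$ has partners, name them $i,j$ so that $a(K_i)\le a(K_j)$, and select $i$
5. &emsp;**else return** failure
6. &emsp;$p_i\leftarrow k$, and remove $i$ from $H$
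7. **return** $\mathbf p$

The following lemma justifies both selections.

*Lemma 1:* If $\mathbf a\in\mathcal P$, the selected link satisfies $a_i\le\phi_i(\mathbf a,H-i)$.

*Proof:* For line 3 this is the union bound. For line 4, note that $K_j\subseteq H-i$. A feasible $I$ meets the clique $K_j$ with probability $a(K_j)$, and in that case it avoids $C_j=C_i$. Therefore
$$\Pr(I\cap N_i=\emptyset)\ge a(K_j)-a(K_i\setminus\{i\})\ge a_i.\qquad\blacksquare$$

*Theorem 2:* If $\mathbf a\in\mathcal A\cup\frac1{\delta^*}\mathcal P$, then Partner-Priority returns, in polynomial time, a priority $\mathbf p$ with $\mathbf a\in\mathcal S_{\mathbf p}$. In particular, $\gamma^*\ge1/\delta^*$.

*Proof:* By Lemma 1 and Theorem 1, it suffices to exclude failure. If $\mathbf a\in\mathcal A$, take a priority certifying this. The lowest link of $H$ under that priority qualifies for line 3. If $\mathbf a\in\mathcal P/\delta^*$ and $H$ has no partners, some link has interference degree at most $\delta^*$ in $H$, and it qualifies for line 3. ∎

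The improvement over $1/\delta$ can be linear in $n$. The example of Section I has $\delta=n/2$ and $\delta^*=1$.

### B. Optimality Condition

Traffic can synchronize links in more complicated ways than through partners. The next lemma shows that these never make another network optimal.

*Lemma 2:* If some subgraph $H$ has neither a simplicial link nor partners, then constant priority is not throughput optimal.

*Proof:* We work in $H$, with independent set polytope $\mathcal P_H$. It suffices to find $\mathbf a\in\mathcal P_H$ such that
$$a_i>\phi_i(\mathbf a,H-i)\quad\text{for every }i\in H.\tag{3}$$
Indeed, give all other links rate zero. Under any priority, the lowest link of $H$ then violates the condition of Theorem 1, and (2) applies.

Write each $a_i-\phi_i(\mathbf a,H-i)$ as a minimum of finitely many affine functions
$$\ell(\mathbf a)=w_0+\sum_j w_ja_j,\qquad w_i=1,$$
and say that these functions *belong to* $i$. If $\mathbf a$ is an independent set meeting $\bar N_i$, then $a_i=\phi_i(\mathbf a,H-i)$. Hence
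$$\ell(I)\ge0\quad\text{for each independent set }I\text{ meeting }\bar N_i.\tag{4}$$

Suppose (3) has no solution. By the minimax theorem, some convex combination $L$ of these functions is nonpositive on $\mathcal P_H$. Keep only the functions with positive weight in $L$. A maximal independent set meets every $\bar N_i$, so by (4) all the kept functions vanish on every maximal independent set. A kept function $\ell$ belonging to $i$ has three further properties.

*1) If $j\notin K_i$, then $w_j\le0$.* Choose $k\in\bar N_i\setminus\bar N_j$, and extend $\{j,k\}$ to a maximal independent set $M$. Then $0\le\ell(M\setminus\{j\})=-w_j$.

*2) $w_0=0$.* Since $i$ is not simplicial, there is a link $c\in C_i$, and $0\le\ell(\{c\})\le w_0$. All constant terms are thus nonnegative, while $L(\mathbf 0)\le0$.

*3) If $w_j<0$, then $j\notin\bar N_i$ and $j$ is adjacent to all of $C_i$.* Otherwise (4) fails for $\{j\}$, or for an independent set $\{j,c\}$ with $c\in C_i$.

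Now $L$ is linear, is nonpositive on singletons, and vanishes on maximal independent sets. Hence all its coefficients are zero.

Among the links to which kept functions belong, choose $i$ with $|C_i|$ smallest. The coefficient $1$ of $a_i$ must be canceled, so a kept function belonging to some link $j$ has a negative coefficient at $a_i$. By property 3, $i\notin\bar N_j$ and $C_j\subseteq N_i$. Every member of $C_j$ is nonadjacent to another member of $C_j$, so $C_j\subseteq C_i$. Minimality gives $C_j=C_i$. Thus $i,j$ are partners, a contradiction. ∎

Theorem 2 and Lemma 2 already characterize optimality, but through exponentially many subgraphs. We now derive an efficient test.

A link is *complete* to a set if it is adjacent to all its members. A link outside a set *splits* it if it is adjacent to some but not all members. A *module* is a set that no link splits. The *co-components* of a set are its connected components in the complement graph. Let $P_k$ be the path on $k$ vertices and $\bar P_k$ its complement. A *house* is an induced $\bar P_5$, that is, a four-cycle with a fifth vertex adjacent to exactly two consecutive vertices of the cycle.

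An *obstruction at $s$* is either an induced $P_4$ with $s$ as an inner vertex, or a house contained in $N_s$. A link with no obstruction is *free*. We use three elementary facts.

- **F1.** Link $s$ is free if and only if every co-component of $N_s$ is a house-free module. Indeed, a link splitting a co-component lies outside $\bar N_s$ and splits a nonadjacent pair in it, which is the same as an induced $P_4$ with inner vertex $s$.
- **F2.** A module containing two vertices of an induced $P_4$ or house contains all its vertices.
- **F3.** Partners remain partners in any subgraph containing both. Partners in the subgraph induced by a module are partners in the whole graph.

A graph is *HHD-free* if it has no induced house, cycle of length at least five, or domino (a six-cycle with one chord joining opposite vertices). We use the following result of [11]: *in an HHD-free graph, the last vertex visited by any lexicographic breadth-first search is not an inner vertex of an induced $P_4$.*

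*Lemma 3:* Every HHD-free graph that is not a clique has partners.

*Proof:* Start a search at a vertex that has a non-neighbor. It ends at a free vertex $s$ nonadjacent to the start. A second search from $s$ ends at a free vertex nonadjacent to $s$. If both free vertices are simplicial, they are partners. Otherwise F1 gives a proper module that is not a clique, and the claim follows by induction and F3. ∎

*Lemma 4:* If every subgraph has a simplicial link or partners, then every subgraph has a free link.

*Proof:* The proof is given in the Appendix. ∎

We can now state the main theorem.

*Theorem 3:* In the model of Section II, the following are equivalent.

1. Constant priority is throughput optimal on $G_c$.
2. Every subgraph has a simplicial link or partners, that is, $\delta^*=1$.
3. The links can be removed one at a time so that each is free when it is removed.

These conditions can be tested in polynomial time. When they hold, Partner-Priority stabilizes every $\mathbf a\in\mathcal P$.

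*Proof:* Lemma 2 and Theorem 2 give the equivalence of conditions 1 and 2, and the last assertion.

A free link stays free when other links are removed. Hence condition 3 says that every subgraph has a free link, and it follows from condition 2 by Lemma 4. It can be tested by removing free links in any order. This takes polynomial time, since obstructions have at most five vertices.

Finally, assume condition 3, and let $s$ be free in a subgraph $H$. If $s$ is not simplicial, then $N_s$ has a co-component $X$ that is not a clique. By F1, $X$ is a house-free module. Dominoes and cycles of length at least five have no free vertex, so $X$ is HHD-free. By Lemma 3 and F3, $H$ has partners. ∎

By Lemma 3, the class contains all HHD-free graphs, among them the chordal graphs, cographs and distance-hereditary graphs. It is larger still, since it contains the house.

## V. Applications

### A. Bipartite Interference Graphs

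On bipartite graphs, $\delta^*$ also determines the efficiency ratio within a factor of two.

*Theorem 4:* If $G_c$ is bipartite, then $1/\delta^*\le\gamma^*\le2/(\delta^*+1)$.

*Proof:* Only the upper bound for $d=\delta^*\ge2$ remains. Take a subgraph $H$ without partners and with minimum degree $d$. Its neighbor sets are distinct. Fix $b\in(\frac1{d+1},\frac12)$ and a small $\eta>0$. Put $a_j=b-\eta|N_j|$ on $H$, and zero elsewhere. Then $\mathbf a\in2b\mathcal P$. We verify (3), which gives $\gamma^*\le2b$ by (2).

Fix $i\in H$. Partition $[0,1]$ into a set $E$ of length $a_i-\eta$, sets $E_k$ of length $n\eta$ for $k\in N_i$, and a remainder $R$. As $\eta\to0$, the length of $R$ tends to $1-b\in(b,db)$. We can therefore assign each link of $H-i$ a set whose length is its rate, as follows.

- Each $k\in N_i$ receives $E_k$ and part of $R$, with these parts covering $R$. The other links on that side receive subsets of $R$.
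- A link $j$ on the side of $i$ with $N_j\supsetneq N_i$ has $a_j\le a_i-\eta$, and receives a subset of $E$.
- Any other link on the side of $i$ is nonadjacent to some $k\in N_i$. It receives a subset of $E\cup E_k$, which has length at least $b$.

Adjacent links receive disjoint sets, so a uniform point of $[0,1]$ defines a feasible $I$ in (1). It avoids $N_i$ only on $E$, and hence $\phi_i(\mathbf a,H-i)\le a_i-\eta$. ∎

### B. Comparison with LQF Scheduling

Local pooling holds if every subgraph has a *strong clique*, meaning a clique that meets all its maximal independent sets [3], [5]. Although constant priority and LQF share the guarantee $1/\delta$, their true efficiencies can be far apart.

*Corollary 1:* If constant priority is throughput optimal, then local pooling holds. For every $d\ge2$, there is an interference graph with $n=4d-2$ links that satisfies local pooling and has $\gamma^*\le8/(n+6)$.

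*Proof:* Take a free link $s$ in a subgraph. By induction, choose a strong clique in each co-component of $N_s$. Their union with $s$ is a clique. A maximal independent set avoiding $s$ meets some co-component. Since that co-component is a module, the intersection is maximal independent within it. So the clique is strong.

For the second claim, take links $l_s,r_t$ with $1\le s,t\le2d-1$, whose only conflicts are $l_s\sim r_t$ for $|s-t|<d$. The neighbor sets are distinct and have size at least $d$, so Theorem 4 gives $\gamma^*\le2/(d+1)$.

In any subgraph, an isolated link is a strong clique. If there is none, the lowest-indexed links $l_s,r_t$ on the two sides are adjacent, and every neighbor of $l_s$ is adjacent to every neighbor of $r_t$. A maximal independent set therefore cannot avoid both, so $\{l_s,r_t\}$ is strong. ∎

### C. Primary Interference

Under primary interference, links conflict when they share a node. A *block* of the network is a maximal 2-connected subnetwork or a bridge.

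*Corollary 2:* Consider a connected network with primary interference and at most one link per pair of nodes. Constant priority is throughput optimal if and only if every block has at most four nodes and at most one block has exactly four.

*Proof:* The block condition passes to connected subnetworks. If such a subnetwork is a single four-node block, opposite links of a four-cycle are partners. Otherwise it has an end block that is an edge or a triangle, and this contains a simplicial link. Theorem 3 gives optimality.

If the condition fails, the network contains a cycle of length at least five, a $K_{2,3}$, or two four-cycles that share one node or are joined by a path. Each of these subnetworks is connected and triangle-free, with minimum degree two and at least five nodes. In it, all neighbors of every link are hidden, so no link is simplicial. The four endpoints of two partners would form an entire component, so there are no partners. Lemma 2 applies. ∎

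## VI. Conclusion

We found the exact rate-stability region of a constant priority under arbitrarily correlated single-hop arrivals. We characterized the interference graphs on which a priority chosen from the exact rates is throughput optimal, and gave polynomial time algorithms for recognizing these graphs and for assigning the priority. Our necessity proof uses correlated arrivals, and it does not settle the corresponding question for independent Bernoulli arrivals.

## Appendix

*Proof of Lemma 4:* Suppose the lemma fails, and let $H$ be a smallest subgraph with no free link. We work in $H$. Simplicial links are free, so $H$ has partners $i,j$ with $C=C_i=C_j\ne\emptyset$.

Number the vertices of $\bar P_k$ along the complementary path. The hidden sets are $345,45,\emptyset,12,123$ for $k=5$, and $3456,456,56,12,123,1234$ for $k=6$. So neither graph has partners. Moreover, $\bar P_6$ has no free vertex, since every vertex of $P_6$ is an end of an induced $P_4$. By minimality, $H$ contains no induced $\bar P_6$.

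For every link $r$, fix a link $f(r)$ that is free in $H-r$. Call $r$ a *parent* of $s$ if $s$ is free in $H-r$ and $r\not\sim s$. In that case every obstruction at $s$ contains $r$, and so is a path $r,x,s,w$. This path has only one non-neighbor of $s$. Thus *each link has at most one parent*.

Fix an obstruction at $i$. It is either a house $T\subseteq C$, or a path $c_1,i,c_2,z$ with $c_1,c_2\in C$. In the second case put $T=\{c_1,c_2,z\}$. Since $z\notin C$ and $z\not\sim c_1$, we have $z\notin\bar N_j$, so $c_1,j,c_2,z$ is an obstruction at $j$. The setting is therefore symmetric in $i$ and $j$. We also have:

**(A)** *A link $u\not\sim j$ that is complete to $C$ has an obstruction inside $T\cup\{j,u\}$.*

Indeed, use the house $T$, or the path $c_1,u,c_2,z$ if $u\not\sim z$, or the path $j,c_1,u,z$ if $u\sim z$.

We will show that $i$ and $j$ both lie on cycles of the parent map, although they have the same parent.

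*1) No proper module contains both $i$ and $j$.*

Suppose $M$ does. Let $M_0$ be a house in $M$ if there is one, and a single link of $M$ otherwise. A house has no partners, so $M_0\ne M$. By minimality, choose $s$ free in $H-(M\setminus M_0)$, and $t$ free in the subgraph induced by $M$. By F2, every obstruction in $H$ lies inside $M$ or meets $M$ at most once.

Suppose $s\notin M$. An obstruction at $s$ inside $M$ is a house, and can be replaced by $M_0$. In any other obstruction, a vertex of $M$ can be replaced by a vertex of $M_0$. Both cases contradict the choice of $s$.

Suppose $s\in M_0$. An obstruction at $t$ does not lie inside $M$. If it is a path, replacing $t$ by $s$ gives an obstruction at $s$. If it is a house, it misses $M$, since a vertex of it in $M$ would be adjacent to the other four. The house then lies in $N_s$. Again both cases contradict the choice of $s$.

*2) We cannot have both $f(i)\sim j$ and $f(j)\sim i$.*

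Suppose both hold. Let $Y_i$ be the co-component of $N_{f(j)}\setminus\{j\}$ containing $i$. It is a house-free module of $H-j$. Define $Y_j$ symmetrically. By part 1, $N_i\ne N_j$, so assume there is a link $y_0\in N_j\setminus N_i$. Then $y_0\in K_j$.

We claim that $Y_i$ contains a neighbor of $j$. If $f(j)\sim j$, then $f(j)\sim y_0$, and so $y_0\in Y_i$. Otherwise there is an obstruction $j,p,f(j),q$. The links $p,q$ are not both in $N_i$, since that would give $q\in C\subseteq N_j$. One of them therefore lies in $Y_i$, and hence both do. This proves the claim.

A neighbor of $j$ outside $Y_i$ is either in $C$, and adjacent to $i$, or in $K_j$, and adjacent to the link just found. Thus it is complete to $Y_i$. The set $Y_i\cup\{j\}$ omits $f(j)$, so by part 1 some link $x$ splits it. Necessarily $x\not\sim j$ and $x$ is complete to $Y_i$.

Now $x\in N_i\setminus N_j$, so the symmetric argument applies. Every neighbor of $i$ outside $Y_j$ is complete to $Y_j$, and some link $y\notin\bar N_i$ is complete to $Y_j$. Consequently $Y_i\cup Y_j$ is a module, and by part 1 it is all of $H$. In particular, $x\in Y_j$ and $y\in Y_i$.

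If $T$ is a house, we may assume it meets $Y_j$. All its links are adjacent to $j$, and its complement is connected. This forces $T\subseteq Y_j$, a contradiction.

Otherwise, consider $z$. If $z\in Y_j$, then $z$ splits $\{i,y\}$, so $z\in Y_i$. The converse is symmetric. Thus $z$ lies in both sets, and $z\sim x$. Since $c_1$ splits $\{j,z\}$ and $c_2$ splits $\{j,c_1\}$, both lie in $Y_j$. But the four-cycle $j,c_1,x,c_2$ together with $z$ is then a house in $Y_j$, a contradiction.

*3) Frames.*

A *frame* is a tuple $(r,s,X,c)$ in which $r$ is the parent of $s$, the set $X$ is a co-component of $N_s$ split by $r$, and the link $c\not\sim s$ is complete to $X\cup\{r\}$. Then $X$ is a module of $H-r$. It contains nonadjacent links $x,w$ with $x\sim r$ and $w\not\sim r$, and $\{r,s,x,w,c\}$ is a house.

**(B)** *A link $u$ that is in $X$ or complete to $X$ has an obstruction inside $X\cup\{r,s,c,u\}$.*

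If $u$ is complete to $X$, use the first applicable case below.

- If $u\not\sim r$, use the path $r,x,u,w$.
- If $u\not\sim s$, use the path $r,u,w,s$.
- If $u\not\sim c$, use the path $s,u,r,c$.
- Otherwise the house lies in $N_u$.

If $u\in X$ and $u\not\sim r$, use the path $s,u,c,r$. If $u\in X$ and $u\sim r$, take a shortest path in the complement graph on $X$ from $u$ to $X\setminus N_r$, ending at $w'$. If it has one edge, use $r,u,s,w'$. Otherwise its last three vertices, together with $r,s,c$, induce $\bar P_6$, which is impossible. This proves (B).

Call a frame *secure* if every link of $N_r\cup X$ has an obstruction not containing $s$.

*4) Secure frames start at both $i$ and $j$.*

First suppose $v=f(i)\not\sim j$. Then $v\notin C$, and by (A), $v$ is not complete to $C$. Hence $v\not\sim i$ and $v\ne j$. Take an obstruction $i,x,v,w$, and let $X$ be the co-component of $N_v$ containing $x,w$.

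We have $j\notin X$. If $j$ were complete to $X$, then $w\in C$, contrary to $w\not\sim i$. So $j$ has no neighbor in the module $X$ of $H-i$. It follows that $X\cap C=\emptyset$ and $x\in K_i$, and hence every link of $X$ is complete to $C$. Any $c\in C$ nonadjacent to $v$ now gives a frame $(i,v,X,c)$.

By part 2 and symmetry, we may assume $v'=f(j)\not\sim i$. The construction above, with $i$ and $j$ exchanged, gives a frame $(j,v',X',c')$. Put $W=X'\cup\{j,v',c'\}$. Since $X'$ meets $K_j$, every $u\in N_j$ is in $X'$ or complete to it. By (B),
$$\text{every }u\in N_j\text{ has an obstruction inside }W\cup\{u\}.\tag{5}$$
As $i\notin W$, this shows that $v=f(i)\not\sim j$. Thus the frame $(i,v,X,c)$ exists as well.

The links $v,v'$ have different parents, so $v\ne v'$. Also $v$ is neither in $C$ nor complete to $C$. Hence $v\notin W$. Furthermore $v\notin T$, since $v=z$ would make $c_2,c_1,v,i,w,x$ an induced path in the complement of $H$.

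Each link of $N_i\cup X$ is adjacent to $j$ or complete to $C$. By (5) or (A), it has an obstruction avoiding $v$. So $(i,v,X,c)$ is secure, and by symmetry so is $(j,v',X',c')$.

*5) Secure frames propagate.*

Let $(r,s,X,c)$ be secure, with $x,w$ as in part 3, and put $u=f(s)$. We show that $s$ is the parent of $u$ and that, unless $u=r$, there is a secure frame beginning with $(s,u)$.

The case $u=r$ is immediate, so let $u\ne r$. Every obstruction at $u$ contains $s$, so security gives $u\notin N_r\cup X$. If $u$ were complete to $X$, the obstruction $r,x,u,w$ would avoid $s$. Thus $u$ has no neighbor in $X$. Since every link of $N_s\setminus X$ is complete to $X$, we get $u\not\sim s$, and $s$ is the parent of $u$.

Take an obstruction $s,x^+,u,w^+$, and let $X^+$ be the co-component of $N_u$ containing $x^+,w^+$. It is disjoint from $X$. The link $x^+\in N_s\setminus X$ is complete to $X$, and $X^+$ is a module of $H-s$. Hence every link of $X^+$ is complete to $X$, and $(s,u,X^+,x)$ is a frame.

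Every link of $N_s\cup X^+$ is in $X$ or complete to $X$, and differs from $u$. Also $u\notin X\cup\{r,s,c\}$, because $c\in N_r$. By (B), the new frame is secure.

*6) The contradiction.*

Consider the sequence $i,f(i),f(f(i)),\dots$, up to and including its first repeated term. By parts 4 and 5, each term is the parent of the next. Since parents are unique, the repeated term is $i$. Thus $i$ lies on a cycle of the parent map, and likewise so does $j$. Some positive iterate of the parent map therefore fixes both.

Since $i$ has a parent, its chosen obstruction is the path $c_1,i,c_2,z$, and its parent is $z$. The obstruction $c_1,j,c_2,z$ shows that the parent of $j$ is also $z$. Every positive iterate then takes the same value at $i$ and $j$, which gives $i=j$. This contradiction proves the lemma. ∎
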